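# How to Backtrack Without Storing the Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-first search stores its current path. Policies that guide such a search have been kept in polynomial space by bounding their trajectories by a polynomial, which confines them to NP. We show that the path need not be stored. Consider a finite tree given by its root and a successor function, with an equality test on nodes but no access to parents. If depth-first search generates $T$ nodes, our procedure reaches the same goal, or reports the same failure, with $O(T)$ generations and $O(\log^3 T)$ stored nodes, at any depth. If $\log T$ is known up to a constant factor, $(2+\varepsilon)T$ generations suffice for any fixed $\varepsilon>0$, and no deterministic black-box procedure that stores $o(T)$ nodes improves on the factor two. Writing out the path to the goal takes $O(T\log T/\log\log T)$ further generations. With polylogarithmic memory, known methods for compressing a stack guarantee only $T^{1+\Theta(1/\log\log T)}$ steps. Using random fingerprints for the equality test, we execute every acyclic indexical policy with choose rules in polynomial space. With high probability, the plan is unchanged and the time grows by a factor polynomial in the size of the task. The result extends to recursive modules with decreasing ranks, which can solve all solvable tasks with at least two objects in any domain.

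**Keywords:** Generalized Planning, Indexical Policies, Backtracking, Time–Space Trade-offs

## 1 Introduction

A depth-first search for a plan extends a path until it reaches a goal or a dead end. At a dead end, it returns to the latest state with an untried alternative. It can do so because it remembers the path, and so its memory grows with the depth of the search.

Drexler et al. (2026a) use this procedure, which they call the *scout*, to execute indexical policies with *choose rules*. They prove that structural termination makes all trajectories polynomially long, so the scout needs polynomial space. They also identify the resulting limit: such policies only solve classes in NP. This excludes Towers of Hanoi and, unless NP = PSPACE, Sokoban (Culberson 1997). They propose modules and calls as the next step. Recursion does allow exponentially long trajectories, but these can contain exponentially many open choices, and then the scout needs exponential space.

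This paper asks whether the space guarantee can be had without the depth bound. Polynomial space alone is easy, since the algorithm of Savitch (1970) provides it for every task. That algorithm, however, takes exponential time no matter how well the policy guides the search. We want to keep the running time that the policy has earned.

Our main result is that a constant factor in node generations removes the dependence of memory on depth. Suppose that depth-first search generates $T$ nodes of a tree whose nodes can be tested for equality. Given a suitable bound on $\log T$, a deterministic procedure, the *sweep*, finds the same goal with $(2+\varepsilon)T$ generations while it stores $O(\log^3 T/\varepsilon^2)$ nodes (Theorem 4). It can then write out the path at an additional logarithmic factor (Proposition 6). The factor two is optimal for deterministic black-box procedures that store $o(T)$ nodes (Theorem 7).

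The usual way to recover a forgotten part of a stack is to repeat the computation that built it. The repetitions nest, and their costs multiply. The sweep instead searches the forgotten region *from the other side*. A left-to-right search from a node $a$ down to a descendant $b$ covers everything to the left of the path between them. A right-to-left search from $a$ down to $b$ covers everything to its right. Together they finish the region, and neither has to climb the path. The difficulty is that the second search may enter a huge subtree that depth-first search would never visit. We control this with budgets, chosen so that every outcome of the second search pays for the work that it wastes.

For planning, the result replaces structural termination by acyclicity in the space bound of Drexler et al., at the price of an exponentially small probability of error (Theorem 9). It therefore covers recursive modules with decreasing ranks, which are not confined to NP (Section 6.2).

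## 2 Related Work

**Search control.** Indexical policies and their modules are due to Bonet et al. (2024). Drexler et al. (2026b) certify structural termination for policies without modules, and Drexler et al. (2026a) add choose rules, the scout, and the polynomial depth bound. We keep their solution concept and replace the procedure that executes a policy.

**Search with little memory.** Iterative deepening needs memory linear in the depth (Korf 1985). Constraint solvers save memory by recomputing states from the recorded decisions along the path (Schulte 1999), which still takes one record per choice. Trees can be traversed with constantly many stored nodes if parents can be computed (Avis and Fukuda 1996) or if the pointers of the tree can be overwritten (Hirschberg and Seiden 1993). Neither is possible for the scout, whose tree is implicit and whose states may have many predecessors.

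**Compressed stacks.** The closest earlier work starts with Cook (1979), who simulates deterministic pushdown automata in polynomial time and $O(\log^2 n)$ space by keeping selected stack entries and recomputing the others. Mehlhorn (1980) and von Braunmühl et al. (1983) refine this trade-off, and Buntrock et al. (1991) connect pushdown computations with the search of graphs that have few paths. Polylogarithmic memory with a *polynomial* slowdown is thus known. The compressed stack of Barba et al. (2015) runs a stack algorithm of length $T$ in time $O(T^{1+1/\log p})$ with $O(p\log_p T)$ variables. This bound is $T^{1+\Theta(1/\log\log T)}$ for polylogarithmic memory, and it is linear only for $T^{\Omega(1)}$ memory.

Verbeek (1981) shows that an overhead of roughly this size is unavoidable for pebbling simulations of general recursion. The sweep is not subject to that bound, because it does not respect the order of the computation that it replaces. We take the selective storage of stack entries from this line of work. To our knowledge, the reversed search and the analysis of its budgets are new. Our method for writing out the path is standard checkpointing (Chandra 1973; Griewank 1992), and the fingerprints follow Karp and Rabin (1987).

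## 3 Background

### 3.1 Policies and the Scout

We use the definitions of Drexler et al. (2026a). An indexical policy $\Pi$ acts on *augmented states*, which consist of a planning state, a mode, and the contents of finitely many registers. An *ordinary* rule applies an action or loads a register, and all its outcomes must lead to the goal. A *choose* rule loads one of several candidate objects, and one candidate must lead to the goal. All rules that contribute to a state must succeed. The policy *solves* a task if the initial augmented state is solved in the resulting AND/OR graph.

For a fixed domain and policy, augmented states have size polynomial in the number $n$ of objects, and their successors are computable in polynomial time. The policy is *acyclic* on a task if no trajectory from the initial augmented state is infinite. *Structural termination* is a sufficient condition. It excludes every infinite sequence of modes and bounded feature values that obeys the conditions and effects of the rules (Drexler et al. 2026b).

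In a non-goal state, the scout selects one rule. It follows one outcome of an ordinary rule, or tries the candidates of a choose rule in turn. We fix these selections and orders by an arbitrary polynomial-time function of the augmented state. Every augmented state then has an ordered list of successors, which is empty at a goal. The *scout's tree* has a node for each finite sequence of such successors from the initial augmented state.

This tree is finite if $\Pi$ is acyclic. If $\Pi$ also solves the task, the tree contains a goal, because every solved non-goal state has a solved successor in its list.

### 3.2 Search Trees

Sections 4 and 5 concern any finite ordered tree in which some leaves are goals. A procedure initially holds the root. For a node $v$ that it holds, it can read the number $\deg v$ of children, test whether $v$ is a goal, and *generate* the $i$-th child of $v$. It can copy and discard nodes, and it can test two nodes for equality. It has no other access to the tree.

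Equality means equality as nodes of the tree. Two nodes of the scout's tree can carry the same augmented state, so Section 6 has to implement this test. With each generated node we store its depth and its index among its siblings.

Throughout, $T$ is the number of nodes that left-to-right depth-first search generates before it reaches a goal or exhausts the tree. The tree itself may be much larger. Logarithms have base two and are taken to be at least one in asymptotic bounds.

## 4 Tours and Sweeps

We first describe depth-first search as a walk that can be read in either direction, and then define the sweep on this walk.

### 4.1 Tours and Trails

A *corner* of a node $v$ is a pair $(v,i)$ with $0\le i\le\deg v$. If $v$ has the children $v_1,\dots,v_d$, its *tour* is the sequence

$$(v,0),\ \mathrm{tour}(v_1),\ (v,1),\ \dots,\ \mathrm{tour}(v_d),\ (v,d).$$

Every corner in the subtree of $v$ occurs exactly once. A *move* leads from one corner to the next, along an edge. Depth-first search follows the tour of the root up to the first goal, or to the end if there is none. Let $t^*$ be its number of moves. Each generated node accounts for one downward move and at most one upward move, so $t^*\le 2T$.

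Read backwards, the tour is the walk of right-to-left depth-first search. Every sweep has a *direction*, and the words "before" and "after" refer to that direction. So do the names $\mathrm{first}(v)$ and $\mathrm{last}(v)$ for the first and last corners of $v$. A procedure that holds $v$ can start the tour of $v$ from either end.

A *trail* for a corner $p$ is a sequence of nodes $c_0,\dots,c_k$ in which each node is a proper ancestor of the next, and $p$ is a corner of $c_k$. Positions are counted in moves from $\mathrm{first}(c_0)$. The trail records the position of $p$ and, for each $c_i$, the position $\tau(c_i)$ of $\mathrm{first}(c_i)$, which we call its *stamp*.

A pair $(c_i,c_{i+1})$ is a *gap* if $c_{i+1}$ is not a child of $c_i$, which can be read off the depths. Its *span* is $\tau(c_{i+1})-\tau(c_i)$, which is at least two.

### 4.2 The Sweep

Fix an integer $A\ge1$, and let

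$$B=A(A+1),\qquad \theta=\frac1{2(A+1)^2}.$$

Note that $A+B+1=(A+1)^2$.

A call of the sweep receives a trail $C$ for a corner $p$, a set $S$ of corners called *stops*, and an integer *budget* $\beta\ge1$. The set $S$ consists of a short explicit list and, optionally, the corners of all goals. The call advances along the tour of $c_0$ without passing a stop. It returns a trail, the corner that it has reached, and its *length* $\ell$, the number of moves between the initial and the final corner.

The *credit* $\kappa$ of a call is the last stamp of its initial trail, and its *scale* is $w=\kappa+\beta$. There are two kinds of calls.

- A *fresh* call from $a$ starts at $\mathrm{first}(a)$ with the trail $(a)$, so $\kappa=0$.
- A *resumed* call starts at $\mathrm{last}(c_k)$ with a trail whose gaps have span at most $\theta\kappa$.

In the listing, $c_0,\dots,c_k$ always denotes the current trail.

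```
SWEEP(C, p, S, β)
 1  ℓ ← 0;  κ ← τ(c_k)
 2  while p ∉ S and p ≠ last(c_0) and ℓ < β:
 3     if p ≠ last(c_k):
          generate the next child and append it;  advance p;  ℓ ← ℓ+1
 4     else if c_k is a child of c_{k−1}:
          remove c_k;  advance p;  ℓ ← ℓ+1
 5     else:
 6        a ← c_{k−1};  b ← c_k;  σ ← τ(b) − τ(a)
 7        (·, x, m) ← fresh call from a in the OPPOSITE direction,
                      with stops S ∪ {p} and budget Aσ
 8        if x = p:  remove b;  p ← last(a);  ℓ ← ℓ+m
 9        else:
10           (C′, ·, ·) ← fresh call from a in the same direction,
                          with stops {first(b)} and budget σ
11           (C″, y, f) ← SWEEP(C′, p, S ∪ {x}, Bσ) in the same direction
12           if y = x and x ∉ S:  remove b;  p ← last(a);  ℓ ← ℓ+f+m
13           else:  replace a, b by C″;  p ← y;  ℓ ← ℓ+f
14     while τ(c_{i+1}) − τ(c_{i−1}) ≤ θ(κ+ℓ) for some 0 < i < k:
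          remove c_i
15  return (C, p, ℓ)
```

The position of $p$ grows together with $\ell$. The call in line 11 counts positions from $\mathrm{first}(a)$, so $\tau(a)$ is subtracted from the position of $p$ on entry and added to the stamps of $C''$ in line 13.

We call an execution of line 3 or 4 a *step*, and an execution of lines 6–13 a *bridge*. Only steps generate nodes.

A bridge is needed when the subtree of $b$ is finished and the parent of $b$ is no longer stored. The corners from $p$ to $\mathrm{last}(a)$ remain to be visited. Line 7 visits them from the far end. If it does not arrive at $p$, line 10 recomputes a finer trail and line 11 works from the near end. If the two ends meet, line 12 keeps the work of both. Otherwise, line 13 discards the work of line 7.

**Example 1 (Comb).** Let every inner node have two children, of which the second is a leaf, and let there be no goal. Depth-first search first descends the whole spine and leaves one alternative open at every level. The sweep descends as well, but line 14 keeps only $O(A^2)$ nodes of the spine. On the way back, it meets a gap $(a,b)$ of span $\sigma$. The reversed call visits the leaf of $a$, descends one level, visits the next leaf, and so on. For $A\ge3$, it arrives at $p$ after $3\sigma$ moves, exactly as many as depth-first search needs from $p$ to $\mathrm{last}(a)$. The reversed call also forgets most of its path, but it never has to return along it. ∎

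## 5 Bounded Time and Space

### 5.1 Correctness

**Lemma 1.** *Every fresh or resumed call of scale $w$ terminates, and the calls that it makes are fresh or resumed calls of scale at most $w/2$. Its result $(C,p,\ell)$ has the following properties.*

*(a) The corner $p$ lies $\ell$ moves after the initial corner. No corner from the initial one up to, but excluding, $p$ is a stop.*

*(b) Either $p\in S$, or $p=\mathrm{last}(c_0)$, or $\ell\ge\beta$.*

*(c) $C$ is a trail for $p$ that begins with $c_0$, and its gaps have span at most $\theta(\kappa+\ell)$.*

*(d) $\ell\le 2w$.*

*Proof.* We use induction on $w$, for both directions at once, and show that (a) and (c) are invariants of the loop. They hold initially. Steps preserve them, since a step starts at a corner outside $S$ and creates no gap. Line 14 only creates gaps that (c) permits.

Consider a bridge. By (c) and line 2,

$$\sigma\le\theta(\kappa+\ell)<\theta w. \tag{1}$$

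The calls in lines 7, 10, and 11 have the scales $A\sigma$, $\sigma$, and $(B+1)\sigma$. Each is at most $(A+1)^2\sigma\le w/2$, so the induction hypothesis applies, once we have checked that line 11 is a resumed call.

*Line 7.* This call starts at $\mathrm{last}(a)$ and runs backwards. The corner $p=\mathrm{last}(b)$ lies strictly inside the tour of $a$ and is one of its stops. In the direction of the caller, $x$ therefore lies at or after $p$, and $m$ moves before $\mathrm{last}(a)$. No corner of the tour of $a$ after $x$ is in $S$. If $x\ne p$, then (b) gives $x\in S$ or $m\ge A\sigma$.

*Line 10.* The only stop of this call lies exactly $\sigma$ moves after its initial corner. By (a) the call cannot pass it, and by (b) it cannot end earlier. So $C'$ leads from $a$ to $b$, its last stamp is $\sigma$, and its gaps have span at most $\theta\sigma$. Line 11 is thus a resumed call with credit $\sigma$.

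*Line 11.* Since $x$ is a stop, $y$ lies at or before $x$. No corner from $p$ up to, but excluding, $y$ is in $S$. If $y\ne x$ and $y\notin S$, then (b) gives $f\ge B\sigma$.

Call the increase of $\ell$ the *progress* of the bridge. There are four possible outcomes.

| Outcome | Line | Progress | Further property |
|---|---|---|---|
| I | 8 | $m$ | $m\ge1$ |
| II | 12 | $f+m$ | $m\ge A\sigma$ |
| III | 13, with $y\notin S$ | $f$ | $f\ge B\sigma$ |
| IV | 13, with $y\in S$ | $f$ | $f\ge 1$, and the loop ends |

In each case, the progress is the number of moves from the old corner to the new one, and no stop is passed. This preserves (a). Outcomes I and II only shorten the trail. In outcomes III and IV, the gaps of $C''$ have span at most $\theta(\sigma+f)$, which is at most $\theta(\kappa+\ell+f)$ by (1). This preserves (c).

Every iteration increases $\ell$, so the loop ends, and line 2 gives (b). By (d) for the recursive calls, the progress of a bridge is at most

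$$2A\sigma+2(B+1)\sigma=\sigma/\theta\le w.$$

A step has progress $1\le w$. Since $\ell<\beta\le w$ before the last iteration, (d) follows. ∎

### 5.2 Cost

**Lemma 2.** *A call of scale $w\le2^h$, credit $\kappa$, and length $\ell$ takes at most $(1+3/A)^h(\kappa+\ell)$ steps, including the steps of all recursive calls.*

*Proof.* We use induction on $h$. If $h=0$, then (1) excludes bridges, and the call takes $\ell$ steps.

Let $h\ge1$ and $G=(1+3/A)^{h-1}$. By induction, the calls in lines 7, 10, and 11 take at most $Gm$, $G\sigma$, and $G(\sigma+f)$ steps. Lemma 1(d) gives $m\le2A\sigma$. We compare the cost of a bridge with its progress.

In outcome I, the cost is at most $Gm$.

In outcome II, we have $\sigma\le m/A$, so the cost is at most

$$G(m+f+2\sigma)\le G(1+2/A)(m+f).$$

In outcome III, we have $\sigma\le f/B$, so the cost is at most

$$G\bigl(f+(2A+2)\sigma\bigr)\le G(1+2/A)f.$$

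In outcome IV, inequality (1) also holds with the final length $\ell$ in the form $\sigma\le\theta(\kappa+\ell)$, so the cost is at most

$$G\bigl(f+(2A+2)\sigma\bigr)\le Gf+G\,\frac{\kappa+\ell}{A+1}.$$

Outcome IV occurs at most once. A step of the call itself has cost one and progress one, and the progress of all iterations sums to $\ell$. The total is therefore at most

$$G(1+2/A)\,\ell+G\,\frac{\kappa+\ell}{A+1}\le G(1+3/A)(\kappa+\ell).\qquad∎$$

Each level of the recursion thus costs a factor $1+3/A$, which tends to one as $A$ grows. The next lemma shows that the memory grows only quadratically in $A$.

**Lemma 3.** *A fresh call of scale at most $2^h$ stores $O(A^2(h+1))$ nodes at any time, besides its initial list of stops. All positions are at most $2^{h+1}$.*

*Proof.* Consider any of the calls involved, after line 14. Let $t_0$ be the position of its initial corner, and let $g=\theta(\kappa+\ell)>0$.

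Suppose that a node of the trail has a stamp of at most $t_0$. Its tour extends at least to the current corner, so it contains the initial corner. The node is then the last node of the initial trail or an ancestor of it, and its stamp is at most $\kappa$. All stamps therefore lie in $[0,\kappa]\cup(t_0,t_0+\ell]$.

After line 14, stamps that are two places apart differ by more than $g$. An interval of length $I$ thus contains at most $2I/g+2$ stamps, and the trail has at most

$$2(\kappa+\ell)/g+4=4(A+1)^2+4$$

nodes.

Besides its own trail, a call holds constantly many corners and returned trails. Scales halve, so at most $h+1$ calls are active. Each adds one explicit stop, and the lists of stops can be shared.

Positions in a fresh call are at most $2^{h+1}$ by Lemma 1(d). A position in a resumed call is at most the position that its caller has after the bridge, so the same bound applies. ∎

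**Theorem 4.** *Let $0<\varepsilon\le1$, and let $L\ge1$ be an integer. In the model of Section 3.2, there is a deterministic procedure that stores $O(L^3/\varepsilon^2)$ nodes and makes at most $(2+\varepsilon)T$ generations. It either returns the result of depth-first search, which is the first goal or failure, or correctly reports that $2T>2^L$.*

*Proof.* Let $A=\lceil12L/\varepsilon\rceil$. Make a fresh left-to-right call from the root, with the goals as stops and with budget $2^L$.

By Lemma 1(a), its length satisfies $\ell\le t^*$. If it ends at a goal or at the end of the tour, then $\ell=t^*$, and it has the result of depth-first search. Otherwise, $2T\ge t^*>\ell\ge2^L$ by Lemma 1(b).

By Lemma 2, the number of steps is at most

$$(1+3/A)^L\,\ell\le e^{\varepsilon/4}\,t^*\le(1+\varepsilon/2)\cdot2T.$$

Each step makes at most one generation, and Lemma 3 bounds the memory. ∎

The remaining work is small as well. Each bridge makes a fresh call of positive length, and the first iteration of that call is a step. There are thus no more bridges than steps. Apart from its recursive calls, an iteration takes $O(A^2+L)$ operations on nodes and numbers, since one pass suffices for line 14. The numbers stored with a node have $O(L+\log\Delta)$ bits, where $\Delta$ bounds the degree.

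**Corollary 5.** *Without any bound on $T$, the result of depth-first search can be computed in the same model with $O(T)$ generations and $O(\log^3T)$ stored nodes.*

*Proof.* Apply Theorem 4 with $\varepsilon=1$ and $L=1,2,4,\dots$ until it returns a result. An unsuccessful run has $2^L<2T$ and takes $O(2^L)$ steps by Lemmas 1(d) and 2. These costs sum to $O(T)$, and the last run has $L=O(\log T)$. ∎

The path to the goal may be longer than the available memory, so we write it to an output stream.

**Proposition 6.** *If the procedure of Theorem 4 finds a goal, the path from the root to this goal can be written in order with $O(T\log T/\log\log T)$ further generations, within the same memory bound.*

*Proof.* Write the root and process the consecutive pairs $(a,b)$ of the returned trail in order. If $b$ is a child of $a$, write $b$. Otherwise, compute a trail from $a$ to $b$ as in line 10, and process its pairs recursively.

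Give the gaps of the returned trail level one. By Lemma 1(c), gaps of level $j$ have span at most $\theta^jt^*$, so there are at most $\log t^*/\log(1/\theta)$ levels. Since $\log t^*\le L+1\le1/\theta$, this number is $O(\log T/\log\log T)$.

The gaps of one level correspond to subintervals of $[0,t^*]$ with disjoint interiors. Their spans are at most $\theta t^*\le2^L$, so Lemma 2 bounds the steps of that level by $2t^*$. We store one trail per level and run one sweep at a time, which takes $O(A^2L)$ nodes. ∎

### 5.3 Optimality

The sweep generates most nodes on a long path twice. For deterministic procedures, this cannot be avoided.

**Theorem 7.** *Consider a deterministic procedure in the model of Section 3.2 that decides whether the tree has a goal. Suppose that it holds at most $M$ nodes at a time, including the root, and has unlimited other memory. For every $N\ge M$, there is a goal-free tree of degree at most two with $N\le T\le2N$ on which it makes at least $2T-5\sqrt{MT}$ generations.*

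*Proof.* Let $r=\lceil\sqrt{N/M}\rceil$. We build the tree while the procedure runs. Let $X$ consist of the first $N$ distinct nodes that it obtains, including the root. A node of $X$ has two children if its depth is congruent to $r-1$ modulo $r$, and one child otherwise. All later nodes are leaves, and no node is a goal. The procedure must generate every node before it reports failure, since we could replace an unexplored subtree by a goal.

A binary node and the $r-1$ unary nodes above it form a block, and these blocks are disjoint. So there are at most $N/r$ binary nodes, and the number $\lambda$ of leaves satisfies $1\le\lambda\le N/r+1$. Since $T=N-1+\lambda$, we have $N\le T\le N+N/r$.

Let $H$ be the set of nodes held just after the last node of $X$ is first obtained. No leaf has been generated at this time. Call $v\in X$ *covered* if every path from $v$ down to a leaf contains a node of $H$. If $v$ is not covered, some such path avoids $H$. Its leaf must still be generated, hence so must the parent of that leaf, and so on up to $v$. Every node of $X$ that is not covered is thus generated again.

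From a covered node, walk down until the current node is in $H$ or is binary. This takes at most $r-1$ edges and cannot end at a leaf. If it ends at a binary node outside $H$, both subtrees below that node contain a node of $H$. At most $M-1$ nodes have this property. There are thus fewer than $2M$ end points, each reached from at most $r$ nodes, so at most $2Mr$ nodes are covered.

The number of generations is therefore at least

$$T+N-2Mr\ \ge\ 2T-N/r-2Mr\ \ge\ 2T-5\sqrt{MN}\ \ge\ 2T-5\sqrt{MT}.\qquad∎$$

## 6 Policies Without a Depth Bound

To run the sweep on the scout's tree, we need the equality test. Comparing augmented states is not enough. A search from the left and a search from the right can reach the same state along different paths, with unexplored nodes between them. We therefore store with each augmented state a fingerprint of the path that led to it.

**Lemma 8.** *Suppose that a deterministic procedure in the model of Section 3.2 makes at most $K\ge1$ generations on a tree of degree at most $\Delta$, and let $0<\delta<1$. Its equality tests can be replaced by comparisons of random fingerprints with $O(\log(K\Delta/\delta))$ bits, so that its run is unchanged with probability at least $1-\delta$.*

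*Proof.* Take a finite field $F$ with more than $\Delta$ and at least $2K^3/\delta$ elements. Identify the indices $1,\dots,\Delta$ with distinct nonzero elements, and draw $z\in F$ uniformly. The root has fingerprint zero. If $v$ has fingerprint $\varphi$, its $i$-th child has fingerprint $z\varphi+i$.

The fingerprint of a node is a polynomial in $z$ whose coefficients are the indices along its path. These are nonzero, so distinct nodes have distinct polynomials.

The run with exact tests does not depend on $z$. It involves at most $K+1$ nodes, each of depth at most $K$. Two of them have equal fingerprints with probability at most $K/|F|$, and there are at most $2K^2$ pairs. If no pair collides, every test has the same answer in both runs. ∎

**Theorem 9.** *Fix $0<\varepsilon\le1$ and an indexical policy $\Pi$ with choose rules. There is a randomized procedure that uses space polynomial in $n$ and has the following property. Let $P$ be a task with $n$ objects on which $\Pi$ is acyclic, and let the scout generate $T$ nodes on $P$. With probability at least $1-2^{-n}$, the procedure*

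1. *finds the scout's goal state, or reports the scout's failure, with at most $(2+\varepsilon)T$ generations;*
2. *writes the scout's plan, if there is one, with $O(T\log T/\log\log T)$ further generations; and*
3. *takes total time $(T+1)\,\mathrm{poly}(n)$.*

*Proof.* Encode augmented states with $N=\mathrm{poly}(n)$ bits, where $N\ge n$. The scout's tree can be doubly exponential in $N$, so we first provide for very large $T$.

Reachability in a graph on $N$-bit strings with a polynomial-time successor function can be decided in space $\mathrm{poly}(N)$ and time $2^{O(N^2)}$ (Savitch 1970). The scout's final trajectory always continues with the first successor from which a goal is reachable, and it has fewer than $2^N$ transitions. Its result and its plan can thus be computed in polynomial space with at most $R=2^{O(N^2)}$ operations.

Let $L=\lceil\log(4R/\varepsilon)\rceil$, which is polynomial in $n$. Run the procedure of Theorem 4 with $L$ and $\varepsilon/2$. If it finds a goal, apply Proposition 6 and write the actions along the path. If it reports that $2T>2^L$, use the method of the previous paragraph, which costs $R\le\varepsilon2^L/4\le\varepsilon T/2$.

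By Lemmas 1(d) and 2 and Proposition 6, the sweeps make $2^{O(L)}$ generations in total. Lemma 8 with $\delta=2^{-n}$ therefore gives fingerprints of polynomial size. We store $O(L^3/\varepsilon^2)$ nodes, each of polynomial size, and each iteration takes polynomial time apart from its recursive calls. To keep the space bound even when fingerprints collide, we halt if it is exceeded. ∎

The proof uses only three properties of the policy: its augmented states have polynomial size, its successors are computable in polynomial time, and it is acyclic.

### 6.1 Modules and Calls

A *module* is an indexical policy with concept and role arguments, and a *call rule* suspends one module while another runs (Bonet et al. 2024). We pass arguments by value. A module returns when no ordinary rule admits a transition and no choose rule is applicable. Calls and returns count as ordinary transitions.

We add two standard devices for proving termination. First, a call rule carries an effect $E$, as a transition rule does. A return is admitted only if the features of the caller have changed according to $E$ across the call. Second, each module has a *rank*, which is a polynomial with non-negative integer coefficients in $n$ and the cardinalities of its arguments. A call is admitted only if the rank of the callee is smaller than that of the caller.

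A *ranked policy* is a finite set of such modules, one of which is the main module. Each must be structurally terminating when its call rules are read as transition rules, which the existing test can check module by module.

**Proposition 10.** *A ranked policy has a call stack of polynomial height and is acyclic on every task. Hence Theorem 9 holds for ranked policies on all tasks.*

*Proof.* Arguments have at most $n^2$ elements, so ranks are bounded by a polynomial. They decrease strictly along the stack. A frame holds arguments, a mode, registers, and the feature values at its pending call. An augmented state, which now includes the stack, thus has polynomial size, and its successors are computable in polynomial time.

Suppose that a trajectory is infinite, and consider the least stack height that occurs infinitely often. From some point on, the frame at this height is never removed, and it is on top infinitely often. Its own transitions and its completed calls form an infinite sequence that obeys the conditions and effects of its module. This contradicts the structural termination of that module. ∎

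The call stack is short, but the scout's path need not be. A call that has returned can leave open choices behind, and the scout may have to revisit any of them. This is why Proposition 10 needs the sweep.

### 6.2 Completeness

Ranked policies have no ceiling at NP. The construction is the usual doubling recursion.

**Proposition 11.** *For every domain, some ranked policy solves all solvable tasks with at least two objects.*

*Proof.* The module $\mathit{Step}$ has rank zero. For each action schema in turn, it chooses two objects and selects the schema if they are equal. It then chooses the arguments of the selected schema, applies this ground action, and returns. With at least two objects, its choices can produce any applicable action.

Fix $e$ such that $(n+1)^e-1$ bounds the number of ground atoms for all $n\ge2$. The module $\mathit{Walk}(X_1,\dots,X_e)$ has concept arguments and rank $\rho+1$, where

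$$\rho=\sum_{i=1}^e|X_i|\,(n+1)^{i-1}.$$

If all arguments are empty, it calls $\mathit{Step}$. Otherwise, let $i$ be the least index with $X_i\neq\emptyset$. The module loads an object $o$ from $X_i$ and calls

$$\mathit{Walk}(\top,\dots,\top,\,X_i\setminus\{o\},\,X_{i+1},\dots,X_e)$$

twice, where $\top$ contains all objects. These arguments have the value $\rho-1$, whichever object is loaded. A complete execution thus calls $\mathit{Step}$ exactly $2^\rho$ times.

The main module has rank $(n+1)^e+1$ and calls $\mathit{Walk}(\top,\dots,\top)$, for which $\rho=(n+1)^e-1$. All effects allow arbitrary changes. No module has a cycle among its modes, so each is structurally terminating.

A solvable task has a plan with fewer than $2^\rho$ actions. Let the $j$-th call of $\mathit{Step}$ choose the $j$-th action of this plan. The only other branching is in the loads, and it does not affect the planning state. Every resulting trajectory reaches the goal, so the policy solves the task. ∎

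This policy searches blindly, so the proposition concerns what the language can express. Good guidance still has to be written or learned. Theorem 9 ensures that whatever time such guidance saves is kept, up to a polynomial factor, in polynomial space.

## 7 Conclusions

We asked whether backtracking in little memory requires short paths, and showed that it does not. Given an equality test on nodes and a suitable bound on $\log T$, the sweep finds the goal of a depth-first search with $(2+\varepsilon)T$ generations and polylogarithmically many stored nodes. The factor two is optimal for deterministic black-box procedures that store $o(T)$ nodes. Acyclic policies, including recursive ones with exponentially long plans, can therefore be executed in polynomial space at close to the cost of the scout.

The results have limits. Writing out the plan costs an additional logarithmic factor, and the fingerprints introduce a small probability of error. The sweep does not detect duplicate states, so it repeats any work that the scout repeats. Its constants are large and we report no experiments: with the parameters of Theorem 4, we expect no savings at the depths of current benchmarks. Two questions that remain are whether $O(\log T)$ stored nodes suffice for a linear number of generations, and whether the fingerprints can be avoided.
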